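# A Short Route to the Focal-Entropy Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah, Cardone, and Dytso (2026) identified the minimizer of the focal-entropy on a countable alphabet and showed that it amplifies exactly those probabilities that lie between two thresholds. We give a simpler proof of both theorems. The multiplier that defines the minimizer is read off by exchanging mass between two outcomes, so no normalization equation has to be solved. The thresholds come from a function that we show to be log-concave. The required convexity properties are visible, term by term, in the power series of the logarithm, and no second derivative is computed. As a by-product, we prove the conjecture of the same authors that over-suppression cannot occur on three outcomes.

## 1 Introduction

A probabilistic predictor is commonly trained by charging it the log-loss $\log(1/p)$, where $p$ is the probability that it assigned to the observed outcome. The expected charge is smallest when the prediction equals the data distribution. For imbalanced data, Lin et al. (2017) proposed discounting the charge on outcomes that are already well predicted.

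**Definition 1 (Focal-loss).** For $\gamma\ge0$, let
$$
\mathsf L_\gamma(p)=(1-p)^\gamma\log\frac1p,\quad p\in(0,1],\qquad \mathsf L_\gamma(0)=\infty .
$$

**Definition 2 (Focal-entropy; Shah et al., 2026).** For a distribution $P_X$ with support $\mathcal S$, let
$$
H_\gamma(P_X,Q)=\sum_{x\in\mathcal S}P_X(x)\,\mathsf L_\gamma(Q(x)).
$$

When $\gamma>0$, the best prediction $P^\star_\gamma$ usually differs from $P_X$. The two theorems of Shah et al. (2026) describe it. The first gives its existence, uniqueness, and form. The second, the *three bins property*, determines which probabilities it raises. Our purpose is to prove both from scratch by a shorter argument.

### 1.1 Notation

The alphabet $\mathcal X$ is finite or countably infinite, $\mathcal P(\mathcal X)$ is the set of distributions on it, and logarithms are in base $\mathrm e$. We fix $P_X\in\mathcal P(\mathcal X)$ with support $\mathcal S$. Like Shah et al., we work with finite focal-entropy, meaning that $H_\gamma(P_X,Q)<\infty$ for some $Q\in\mathcal P(\mathcal X)$. We also take $|\mathcal S|\ge2$. Remark 1 covers the two excluded cases.

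### 1.2 Literature Review

For finite alphabets, Charoenphakdee et al. (2021) derived the optimality condition for the focal-loss. They used the function called $\phi_\gamma$ below to study under- and overconfidence. Komisarenko and Kull (2024) proved convexity of the focal-loss by examining its second derivative, and decomposed it into a proper loss and a calibration map.

The closest work is Shah et al. (2026), which allows countable alphabets. There, convexity follows from a case analysis of $\mathsf L''_\gamma$. The derivative is then inverted, and the intermediate value theorem is applied to
$$
F(\alpha)=\sum_{x\in\mathcal S}(\mathsf L_\gamma')^{-1}\!\left(-\frac{\alpha}{P_X(x)}\right).
$$
For infinite $\mathcal S$, finiteness and continuity of $F$ require a domination argument, which that proof omits. The three bins property further relies on unimodality of $\phi_\gamma$, obtained by differentiating $\phi_\gamma$ and then two auxiliary functions in turn.

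Several of our ingredients are known. The series (1) appears in Leng et al. (2022), who used it to design losses. Minimization by compactness is standard. Equality of marginal costs at an optimum is the classical Gibbs lemma of resource allocation; see Patriksson (2008). The tangent-line step that closes the proof of Theorem 1 and the comparison (7) are kept from Shah et al. We have not found the log-concavity of $\phi_\gamma$, or a proof of Proposition 3, in earlier work.

### 1.3 Paper Outline and Contributions

Section 2 extracts two facts from the logarithmic series. Section 3 uses the first to prove Theorem 1, and Section 4 uses the second to prove Theorem 2. The theorems are numbered as in Shah et al. (2026), and their proofs invoke no result from the cited papers. The table shows what is saved.

| Task | Shah et al. (2026) | This paper |
|---|---|---|
| Convexity of $\mathsf L_\gamma$ | Second derivative and two ranges of $\gamma$ (their Proposition 1) | Each term of (1) is convex |
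| Existence of the multiplier | Range, limits, and continuity of $(\mathsf L'_\gamma)^{-1}$ (their Proposition 2), then of the series $F$ | Compactness and one exchange of mass, with no estimates |
| Unimodality of $\phi_\gamma$ | Three nested sign analyses of derivatives (their Proposition 3) | $\log\phi_\gamma$ is a sum of two concave functions |
| Existence of the thresholds | A separate bound obtained from $F$ (their Proposition 8) | The comparison (7), which is needed anyway |

Section 4.2, which the two theorems do not need, applies log-concavity to prove Conjecture 1 of Shah et al. Section 5 concludes. Only supplementary arguments are left to the appendix.

## 2 Focal-Loss: Analytical Properties

Apart from the evident continuity and differentiability of the loss, Theorem 1 needs only the following fact.

**Proposition 1.** *For $\gamma\ge0$, the function $\mathsf L_\gamma$ is strictly decreasing and strictly convex on $(0,1]$. In particular, $\mathsf L_\gamma'$ is negative and strictly increasing on $(0,1)$.*

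*Proof.* Expanding the logarithm gives
$$
\mathsf L_\gamma(p)=\sum_{k\ge1}\frac{(1-p)^{\gamma+k}}{k}. \tag{1}
$$
Every term is strictly decreasing and convex, and those with $k\ge2$ are strictly convex. ∎

Theorem 2 also involves the function $\phi_\gamma(p)=-p\,\mathsf L_\gamma'(p)$ on $(0,1)$. By the product rule,
$$
\phi_\gamma(p)=(1-p)^\gamma\bigl(1+\gamma\, m(p)\bigr),\qquad m(p)=\frac{p\log(1/p)}{1-p}>0. \tag{2}
$$
For $\gamma>0$, it extends continuously to $[0,1]$, with $\phi_\gamma(0)=1$ and $\phi_\gamma(1)=0$.

**Proposition 2.** *For $\gamma>0$, the function $\phi_\gamma$ is strictly log-concave on $(0,1)$. Moreover, there is a point $p_\gamma^+\in(0,1)$ such that $\phi_\gamma$ strictly increases on $[0,p^+_\gamma]$ and strictly decreases on $[p_\gamma^+,1]$.*

*Proof.* With $s=1-p$, the logarithmic series gives
$$
m(p)=(1-s)\sum_{k\ge1}\frac{s^{k-1}}k=1-\sum_{k\ge1}\frac{(1-p)^k}{k(k+1)}. \tag{3}
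$$
Thus $m$ is concave, and so
$$
\log\phi_\gamma(p)=\gamma\log(1-p)+\log\bigl(1+\gamma\, m(p)\bigr)
$$
is strictly concave. The maximum of $\phi_\gamma$ is not at an endpoint, because $\phi_\gamma(p)=1+\gamma p\log(1/p)+O(p)$ exceeds $1$ for small $p>0$. ∎

## 3 Focal-Entropy: Optimization

We produce the minimizer first and obtain its multiplier afterwards. In this order, finite and infinite supports are handled by the same argument.

**Theorem 1.** *Let $\gamma\ge0$. There is exactly one $\alpha_\gamma^\star\in(0,\infty)$ for which*
$$
P_\gamma^\star(x)=\begin{cases}(\mathsf L_\gamma')^{-1}\!\left(-\dfrac{\alpha^\star_\gamma}{P_X(x)}\right)&x\in\mathcal S,\\[2mm] 0&x\notin\mathcal S\end{cases} \tag{4}
$$
*defines a distribution. This distribution is the only minimizer of $H_\gamma(P_X,\cdot)$ on $\mathcal P(\mathcal X)$, and every $Q_X\in\mathcal P(\mathcal X)$ satisfies*
$$
H_\gamma(P_X,Q_X)\ \ge\ H_\gamma(P_X,P_\gamma^\star)+\alpha_\gamma^\star\Bigl(1-\sum_{x\in\mathcal S}Q_X(x)\Bigr)\ \ge\ H_\gamma(P_X,P_\gamma^\star). \tag{5}
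$$

*Proof.* **Step 1: minimize.** The set $\{Q\in[0,1]^{\mathcal S}:\sum_x Q(x)\le1\}$ is closed in the product topology, hence compact. On this set, $H_\gamma(P_X,\cdot)$ is the supremum of its finite partial sums, which are continuous with values in $[0,\infty]$. It is therefore lower semicontinuous and has a minimizer $P_\gamma^\star$.

The minimum is finite, so $P^\star_\gamma>0$ on $\mathcal S$. The total mass of $P^\star_\gamma$ is one, since adding any missing mass to one entry would lower the value. As $|\mathcal S|\ge2$, all entries lie in $(0,1)$. Set $P^\star_\gamma=0$ outside $\mathcal S$.

**Step 2: exchange mass.** For distinct $x,y\in\mathcal S$, the function
$$
t\mapsto P_X(x)\,\mathsf L_\gamma\bigl(P_\gamma^\star(x)+t\bigr)+P_X(y)\,\mathsf L_\gamma\bigl(P_\gamma^\star(y)-t\bigr)
$$
has a local minimum at $t=0$, so its derivative vanishes there. Hence a single constant $\alpha^\star_\gamma$ satisfies
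$$
-P_X(x)\,\mathsf L_\gamma'\bigl(P_\gamma^\star(x)\bigr)=\alpha_\gamma^\star\qquad\text{for all }x\in\mathcal S. \tag{6}
$$
By Proposition 1, $\alpha^\star_\gamma>0$ and (6) is equivalent to (4). Changing the constant in (4) moves all entries on $\mathcal S$ strictly in the same direction, so no other constant gives total mass one.

**Step 3: sum.** By (6), the strictly convex function $q\mapsto P_X(x)\mathsf L_\gamma(q)+\alpha_\gamma^\star q$ is stationary at $P^\star_\gamma(x)$. Thus, for $x\in\mathcal S$,
$$
P_X(x)\mathsf L_\gamma(Q_X(x))+\alpha_\gamma^\star Q_X(x)\ \ge\ P_X(x)\mathsf L_\gamma(P_\gamma^\star(x))+\alpha_\gamma^\star P_\gamma^\star(x),
$$
with equality only if $Q_X(x)=P^\star_\gamma(x)$. Summing over $\mathcal S$ gives (5). Its first inequality is strict unless $Q_X=P_\gamma^\star$ on $\mathcal S$, in which case $Q_X=P^\star_\gamma$ everywhere. ∎

**Remark 1.** Neither assumption of Section 1.1 can be dropped from the statement.

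- If $|\mathcal S|=1$, the only minimizer is plainly $P_X$, and (5) and (6) hold with $\alpha^\star_\gamma=-\mathsf L'_\gamma(1^-)$. This constant is $1$ for $\gamma=0$, but it is $0$ for $\gamma>0$.
- If $H_\gamma(P_X,\cdot)\equiv\infty$, every distribution is a minimizer. All other conclusions of Theorems 1 and 2 remain true (proof in Appendix A).

## 4 Properties of the Optimizer

### 4.1 The Three Bins Property

By (4), $P_\gamma^\star(x)$ is a strictly increasing function of $P_X(x)$. One enumeration of $\mathcal S$ therefore sorts both distributions, as $p_{(1)}\ge p_{(2)}\ge\cdots$ and $p^\star_{(1)}\ge p^\star_{(2)}\ge\cdots$. Put $d_i=p_{(i)}-p^\star_{(i)}$. From (6),
$$
\alpha_\gamma^\star-\phi_\gamma(p_{(i)})=p_{(i)}\Bigl(\mathsf L_\gamma'(p_{(i)})-\mathsf L_\gamma'(p^\star_{(i)})\Bigr).
$$
Since $\mathsf L'_\gamma$ is strictly increasing, it follows that
$$
\operatorname{sign}(d_i)=\operatorname{sign}\bigl(\alpha_\gamma^\star-\phi_\gamma(p_{(i)})\bigr). \tag{7}
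$$

The next statement includes the existence of the thresholds, which is Lemma 2 of Shah et al.

**Theorem 2.** *Let $\gamma>0$, and let $P_X$ be non-uniform on $\mathcal S$. The equation $\phi_\gamma(p)=\alpha_\gamma^\star$ has exactly one root $p_{\gamma,b}$ in $(p^+_\gamma,1)$. If $\alpha_\gamma^\star\ge1$, it has exactly one further root $p_{\gamma,a}$, which lies in $[0,p_\gamma^+)$. If $\alpha^\star_\gamma<1$, it has no further root, and we put $p_{\gamma,a}=0$. In both cases:*

- *$d_i\ge0$ when $p_{(i)}\in(0,p_{\gamma,a}]$;*
- *$d_i<0$ when $p_{(i)}\in(p_{\gamma,a},p_{\gamma,b})$;*
- *$d_i\ge0$ when $p_{(i)}\in[p_{\gamma,b},1)$.*

*Proof.* Suppose that $\alpha_\gamma^\star\ge\phi_\gamma(p_\gamma^+)$. By (7), every $d_i$ is then nonnegative, and $d_i>0$ whenever $p_{(i)}\ne p^+_\gamma$. Such an index exists because $P_X$ is not uniform. This contradicts $\sum_i d_i=0$.

Hence $0<\alpha^\star_\gamma<\phi_\gamma(p^+_\gamma)$. By Proposition 2, the continuous function $\phi_\gamma$ rises strictly from $1$ to $\phi_\gamma(p_\gamma^+)$ and then falls strictly to $0$. The roots are therefore as stated, and
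$$
\{p\in(0,1):\phi_\gamma(p)>\alpha_\gamma^\star\}=(p_{\gamma,a},p_{\gamma,b}).
$$
The three cases now follow from (7). ∎

**Remark 2.** Theorem 2 limits $\{d_i\}$ to two sign changes, and there is at least one whenever $P^\star_\gamma\ne P_X$. Shah et al. also state that $P_\gamma^\star\neq P_X$ for all $\gamma>0$ and all non-uniform $P_X$ (their Corollary 1(3); see also their Lemma 1 and Corollary 2). This additional claim, which is not part of either theorem, has exceptions.

Indeed, $\phi_1(p)=1-p+p\log(1/p)$ peaks at $\mathrm e^{-2}<1/5$. The difference $\phi_1(u)-\phi_1((1-u)/3)$ is thus positive at $u=1/5$, while at $u=0$ it equals $(1-\log3)/3<0$. Choose a zero $u\in(0,1/5)$ and let $v=(1-u)/3$. Then $P_X=(v,v,v,u)$ is non-uniform and itself solves (6) with constant $\phi_1(u)$, so $P_1^\star=P_X$.

### 4.2 Sign Changes for Three-Point Support

The first bin of Theorem 2 is the *over-suppression regime*. Conjecture 1 of Shah et al. asserts that it is unoccupied when $|\mathcal S|=3$. Proposition 2 implies that $1/\phi_\gamma$ is convex, and Jensen's inequality then leads to the conjecture (proof in Appendix B).

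**Proposition 3.** *Let $\gamma>0$, and let $P_X$ be non-uniform with $|\mathcal S|=3$. Then $d_3<0$, and consequently $p_{(3)}>p_{\gamma,a}$.*

## 5 Conclusion

The description of the focal-entropy minimizer rests on two consequences of the logarithmic series: $\mathsf L_\gamma$ is convex and $\phi_\gamma$ is log-concave. The first, with an exchange of mass, identifies the minimizer on any countable alphabet. The second gives the three bins and helps rule out over-suppression on three outcomes. It would be interesting to know which variants of the focal-loss share this log-concavity.

## Appendix A: Proof for Remark 1

Suppose that $H_\gamma(P_X,\cdot)\equiv\infty$. Then (5) is trivial. Uniqueness of $\alpha^\star_\gamma$ and Theorem 2 use only a distribution satisfying (6), so it suffices to construct one.

Let $M(q)=\int_q^1\mathsf L_\gamma'(t)^2\,\mathrm dt$. By (2) and (3),
$$
\frac{(1-t)^\gamma}{t}\le-\mathsf L_\gamma'(t)\le\frac{1+\gamma}{t}.
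$$
Hence $M:[0,1]\to[0,\infty]$ is continuous and strictly decreasing, with $M(0)=\infty$ and $M(q)\le(1+\gamma)^2/q$. In particular, the functional $\sum_{x\in\mathcal S}P_X(x)^2M(Q(x))$ is finite at $Q=P_X$.

Apply Step 1 and the exchange in Step 2 to this functional. They give a distribution $Q$ on $\mathcal S$ for which $P_X(x)^2\,\mathsf L_\gamma'(Q(x))^2$ is constant. Taking square roots gives (6). ∎

## Appendix B: Proof of Proposition 3

We first show that
$$
\phi_\gamma(w)<\phi_\gamma(u)\qquad\text{whenever }0<u<\tfrac13\text{ and }\tfrac{1-u}2\le w<1. \tag{8}
$$
This is a strict form of Proposition 3(5) of Shah et al., and we prove it directly.

Let $\psi(p)=\log(1-p)+m(p)$. We have $w>u$, so $m(w)>m(u)$ by (3). Since $\log(1+b)-\log(1+a)<b-a$ for $b>a\ge0$, equation (2) gives
$$
\log\phi_\gamma(w)-\log\phi_\gamma(u)<\gamma\bigl(\psi(w)-\psi(u)\bigr).
$$
It remains to check that $\psi(w)\le\psi(u)$. The function $\psi$ is concave, and
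$$
\psi(0^+)=\psi(\tfrac12)=0,\qquad \psi(\tfrac14)=\tfrac13\log\tfrac{27}{16}>\tfrac16,\qquad \psi'(p)=\frac{\log(1/p)-2(1-p)}{(1-p)^2}.
$$

- **Case $u\ge1/4$.** Since $\log4<3/2$, we have $\psi'(1/4)<0$. Thus $\psi$ decreases on $[1/4,1)$, and $\psi(w)\le\psi(u)$.
- **Case $u<1/4$.** The tangent at $1/2$, the bound $\log2>2/3$, and the chord over $[0,1/4]$ give
$$
\psi(w)\le4(1-\log2)\bigl(\tfrac12-w\bigr)\le2(1-\log2)\,u<\tfrac23u<4\psi(\tfrac14)\,u\le\psi(u).
$$

This proves (8).

Now write $q_i=p^\star_{(i)}$ and $u=q_3$. Since $P_X$ is non-uniform, so is $P^\star_\gamma$, and hence $u<1/3$. The weighted mean
$$
w=\frac{q_1^2+q_2^2}{q_1+q_2}
$$
satisfies $(1-u)/2\le w<1$. By (6), $p_{(i)}=\alpha_\gamma^\star q_i/\phi_\gamma(q_i)$. Summing over $i$, applying Jensen's inequality to the convex function $1/\phi_\gamma$, and then using (8), we obtain
$$
\frac1{\alpha_\gamma^\star}=\sum_{i=1}^3\frac{q_i}{\phi_\gamma(q_i)}\ \ge\ \frac{1-u}{\phi_\gamma(w)}+\frac u{\phi_\gamma(u)}\ >\ \frac1{\phi_\gamma(u)}.
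$$
Therefore $p_{(3)}=\alpha^\star_\gamma u/\phi_\gamma(u)<u$, that is, $d_3<0$. Theorem 2 then gives $p_{(3)}>p_{\gamma,a}$. ∎
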